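# K-Means Clustering with Distributed Dimensions: Communication Independent of the Number of Parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-means for $n$ points in $\mathbb R^d$ whose coordinates are divided among $T$ parties. Ding, Liu, Huang and Li (2016) obtained a $(9+\epsilon)$-approximation with $Tn\log k+kdL$ bits of communication, where $L$ is the word length. We give a $(1+\epsilon)$-approximation with $O(n\log k/\epsilon^2+kd(L+1/\epsilon))$ bits, for any $T$. For constant $\epsilon$ this is proportional to the size of the output, and it is optimal. A second protocol attains the same leading term in two rounds, and runs in polynomial time for fixed $k,T,\epsilon$. We also prove that every deterministic or one-round protocol needs $\Omega(Tn\log k)$ bits, and that the exponent of $1/\epsilon$ in the leading term cannot be reduced.

## 1. Introduction

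When several organizations record different attributes of the same individuals, the data matrix is divided by columns. Ding et al. (2016) called this the *distributed dimension* model, and it is now also known as vertical federated learning. In their $k$-means algorithm, every party clusters its own columns and reports a label for every point. The server thus receives $T$ labels per point in order to output one.

These labels are either redundant, because they reflect the same global clusters, or they describe variation that no $k$-clustering captures. A party cannot tell which from its own data. We show that the parties together nevertheless need to send only $O(\log k/\epsilon^2)$ bits per point, on every input.

### 1.1. Formulation

The input is an $n\times d$ matrix $P=(P_1,\dots,P_T)$, and party $l$ holds the $d_l\ge1$ columns of $P_l$. Entries are integers in $[-\Delta,\Delta]$, and $L=\lceil\log(2nd\Delta)\rceil$. We assume $k\ge2$ and $0<\epsilon\le1$. We write $\log$ for the binary logarithm, $\log^+=\max(\log,0)$, and $\|\cdot\|$ for the Frobenius norm.

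A solution is a partition $A$ of $[n]$ into at most $k$ clusters, with a center for each cluster. Its cost is $\|P-W\|^2$, where row $i$ of $W$ is the center assigned to point $i$. Let $\Pi_A$ be the orthogonal projection that replaces each row by the mean of its cluster. We write $\mathrm{opt}(X)=\min_A\|(I-\Pi_A)X\|^2$ and $\mathrm{OPT}=\mathrm{opt}(P)$.

**Communication model.** Each party communicates only with a server, which decides who speaks next and must output both the partition and the centers. We count the bits sent in both directions, in the worst case. A *one-round* protocol consists of one simultaneous message from each party. In a *two-round* protocol the server replies, and each party then sends one more message.

### 1.2. Prior Work

Table 1 lists the best general guarantees known to us. Ding et al. (2016) cluster a weighted grid formed from the local centers. They also explain how to adapt random projection and feature selection to this model. The projection row below combines their adaptation with the later dimension bound of Makarychev et al. (2019).

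| Reference | Ratio | Communication proportional to $n$ |
|---|---|---|
| Ding et al. (2016), Theorem 1 | $9+\epsilon$ | $Tn\log k$ bits |
| Ding et al. (2016), Theorem 2 | $5+\epsilon$ | $2Tn$ words |
| Random projection (Makarychev et al., 2019) | $1+\epsilon$ | $O(Tn\log(k/\epsilon)/\epsilon^2)$ words |
| Feature selection (Cohen et al., 2015) | $1+\epsilon$ | $O(nk\log k/\epsilon^2)+Tkn$ words |
| **Theorems 1 and 2** | $1+\epsilon$ | $O(n\log k/\epsilon^2)$ **bits** |

*Table 1.* Results for $k$-means with distributed dimensions. Additive terms, such as the cost of the centers, are omitted.

The term $Tkn$ in feature selection comes from a distributed SVD, for which cheaper sketching methods exist (Boutsidis et al., 2016). Even without that term, the selected columns cost $O(k\log k/\epsilon^2)$ words per point.

Ding et al. also give an $\Omega(nT)$ lower bound, which nearly matches their upper bound in a certain parameter range. Theorem 1 shows that, for large $n$, such a bound can hold for randomized protocols only when $\log k=\Omega(T)$.

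**Other Related Work.** Huang et al. (2022) construct coresets with sublinear communication when one party's columns roughly determine all distances, and they prove an $\Omega(n)$ bound for coresets in general. Li et al. (2022) make the grid method differentially private. Nie et al. (2026) reduce the computation and rounds of a coordinate descent method. Cohen-Addad et al. (2026) study data divided by rows.

### 1.3. Our Contributions

Our protocols give the server a noisy copy of the data, with independent Gaussian noise of variance about $\epsilon^2\mathrm{OPT}/(n\log k)$. This is accurate enough for clustering. It is also cheap to transmit, because the server can predict each party's noisy columns from the ones it has already received. The total price of its prediction errors is governed by the description length of one good clustering, so that length is paid once rather than $T$ times.

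Section 2 proves the main bound, with no restriction on rounds or local computation. The main obstacle is that OPT is unknown, and searching for it must not multiply the cost. Section 3 gives the two-round protocol. Section 4 treats outliers and constraints, and Section 5 proves the lower bounds.

We use several known tools:

- The transmission routine is the correlated sampling protocol of Braverman and Rao (2011), in the Poisson form of Li and El Gamal (2018).
- Prediction by a mixture is standard in statistics (Yang and Barron, 1999), and our weight update is the Soft-Bayes rule (Orseau et al., 2017).
- Section 3 uses binning in the style of Slepian and Wolf (1973) and Berger–Tung coding (Berger, 1978), together with local PCA (Feldman et al., 2013; Cohen et al., 2015).

## 2. $(1+\epsilon)$-Approximation

For use in Section 4, we let solutions range over any publicly known nonempty family $\mathcal A$ of partitions of $[n]$ into at most $K$ parts, and take opt over $\mathcal A$. Ordinary $k$-means has $K=k$ and $|\mathcal A|\le k^n$.

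### 2.1. Clustering a Noisy Copy

The first lemma is a standard least-squares estimate. Throughout, $G$ denotes a matrix of independent standard Gaussians.

**Lemma 1.** *Let $P$ be any real $n\times d$ matrix, $Y=P+\sigma G$, and $h>0$. With probability at least $1-3|\mathcal A|e^{-h}$, all $A\in\mathcal A$ and $\xi\ge0$ with $\|(I-\Pi_A)Y\|^2\le\mathrm{opt}(Y)+\xi$ satisfy*
$$\|P-\Pi_AY\|^2\le(1+\epsilon/3)\,\mathrm{opt}(P)+50\sigma^2(h/\epsilon+Kd)+2\xi.$$

*Proof.* Put $c_A=\|(I-\Pi_A)P\|^2$. Then
$$\|(I-\Pi_A)Y\|^2=c_A+2\sigma\langle(I-\Pi_A)P,G\rangle+\sigma^2\|G\|^2-\sigma^2\|\Pi_AG\|^2.\tag{1}$$
A chi-square variable with $N$ degrees of freedom exceeds $2N+3h$ with probability at most $e^{-h}$ (Laurent and Massart, 2000). Combine this with the Gaussian tail bound and a union bound. With the stated probability, every $A\in\mathcal A$ satisfies
$$|\langle(I-\Pi_A)P,G\rangle|\le\sqrt{2hc_A},\qquad \sigma^2\|\Pi_AG\|^2\le\psi:=\sigma^2(2Kd+3h).$$
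Compare (1) for $A$ with (1) for a partition that is optimal for $P$. Using $2\sigma\sqrt{2hc}\le\epsilon c/8+16\sigma^2h/\epsilon$, we get
$$(1-\epsilon/8)c_A\le(1+\epsilon/8)\,\mathrm{opt}(P)+32\sigma^2h/\epsilon+\psi+\xi.$$
The lemma follows because $\|P-\Pi_AY\|^2=c_A+\sigma^2\|\Pi_AG\|^2\le c_A+\psi$. □

### 2.2. Sending a Sample

Suppose a party knows a positive probability density $p$ on $\mathbb R^N$, and the server knows another one, $q$. They share a Poisson process on $\mathbb R^N\times(0,\infty)$ with Lebesgue intensity. Each point of the process carries an independent infinite string of random bits, called its *mark*.

**Algorithm 1: SEND$(p,q,g)$**

1. The party selects the point $(y,t)$ that minimizes $t/p(y)$. Call its first coordinate $Y$, and call the minimum $\tau$.
2. At level $j=1,2,\dots$, the party extends the transmitted prefix of this point's mark to $2j+g$ bits.
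3. If some point with $t\le2^jq(y)$ has a mark with that prefix, the server stops and outputs the first coordinate $\hat Y$ of one such point. Otherwise it requests the next level.

Let $\hat\jmath$ be the stopping level, so that the call costs $O(\hat\jmath+g)$ bits. Let $j^*$ be the least $j\ge1$ with $\tau p(Y)\le2^jq(Y)$.

**Lemma 2.** *$Y$ has density $p$, $\tau$ is exponential with mean 1, and $\hat\jmath\le j^*$. Moreover, $\hat Y=Y$ and $\hat\jmath=j^*$ outside an event whose probability given $(Y,\tau)$ is at most $2^{-g}$. We call this event a collision.*

*Proof.* In the coordinates $(y,u)=(y,t/p(y))$ the intensity is $p(y)\,dy\,du$. This gives the laws of $Y$ and $\tau$. It also shows that, given $(Y,\tau)$, the other points form a Poisson process on $\{u>\tau\}$.

The selected point first passes the server's test at level $j^*$. The region $\{t\le2^jq(y)\}$ has volume $2^j$. Hence the expected number of other points that pass at any level is at most $\sum_{j\ge1}2^j2^{-2j-g}=2^{-g}$. □

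### 2.3. The Protocol

Let $\mathcal F$ be the set of integer matrices in $[-\Delta,\Delta]^{n\times d}$ whose rows are constant on the parts of some $A\in\mathcal A$. Then $\log|\mathcal F|\le\log|\mathcal A|+O(KdL)$.

Put $\sigma_s^2=2^{-s}nd\Delta^2$, and let $S=O(L)$ be the first index with $\sigma_S^2\le1/(400nd)$. Write $\varphi_{s,X}$ for the density of $X+\sigma_sG$. Set
$$h=\ln|\mathcal A|+7,\qquad m=150\Big(\frac h{\epsilon^2}+\frac{Kd}\epsilon\Big),\qquad B=25\big\lceil5T(S+1)+8m+2\log|\mathcal F|\big\rceil.$$

The protocol lowers the noise until a budget runs out, and it keeps its predictions from one stage to the next. During this search it tolerates collisions. Only the last completed stage is then transmitted reliably.

**Algorithm 2: NOISY-COPY-K-MEANS**

1. The server sets $w$ to the uniform distribution on $\mathcal F$.
2. For stage $s=0,\dots,S$, and within each stage for $l=1,\dots,T$, run SEND$(p,q,8)$ on a fresh Poisson process, where
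$$p=\varphi_{s,P_l},\qquad q=\sum_{F\in\mathcal F}w(F)\varphi_{s,F_l}.$$
After each call, the server updates
$$w(F)\leftarrow w(F)\cdot\tfrac12\big(1+\varphi_{s,F_l}(\hat Y)/q(\hat Y)\big).$$
Interrupt this step when the total number of levels would exceed $B$.
3. Let $\hat s$ be the last completed stage. Repeat its $T$ calls with the same densities and processes, but with $g'=\lceil\log(100T(S+1))\rceil$ in place of 8. Give up if no stage was completed, or if the repeated calls need more than $2B$ levels in total.
4. Let $Y$ be the matrix received in step 3. If $\hat s=S$, round it to integers. Output an optimal solution for $Y$.

**Theorem 1.** *For every input and every $T$, NOISY-COPY-K-MEANS returns a $(1+\epsilon)$-approximation for $k$-means with probability at least $0.9$. Its communication is*
$$O\!\left(\frac{n\log k}{\epsilon^2}+kd\Big(L+\frac1\epsilon\Big)\right)\ \text{bits}.$$
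*The same bound can be attained without shared randomness.*

*Proof.* Steps 2 and 3 use $O(B+TL)$ bits. Since $T\le d$, this is
$$O\big((1+\log|\mathcal A|)/\epsilon^2+Kd(L+1/\epsilon)\big),\tag{2}$$
which gives the claimed cost.

For correctness, imagine that step 2 runs through all stages without interruption. The actual run is a prefix of this one. The point a party selects does not depend on $q$. Therefore the samples selected in stage $s$ form a matrix $Y^{(s)}$ distributed exactly as $P+\sigma_sG$. Note also that the update keeps $w$ a probability distribution.

Let $s^*$ be the first stage with $\sigma_s^2\le\mathrm{OPT}/m$, or $S$ if there is none. Since $\mathrm{OPT}\le\sigma_0^2$, in all cases
$$\mathrm{OPT}/\sigma_{s^*}^2\le2m.\tag{3}$$

*Stage $s^*$ is completed.* Using a uniformly random member of a cluster as its center doubles the cluster's cost in expectation. So some $F^*\in\mathcal F$ has $\|P-F^*\|^2\le2\,\mathrm{OPT}$.

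Consider call $(s,l)$, condition on the past, and put $p^*=\varphi_{s,F_l^*}$. By the definition of $j^*$,
$$j^*\le1+\log^+\tau+\log^+\frac{p(Y)}{p^*(Y)}+\log^+\frac{p^*(Y)}{q(Y)}.\tag{4}$$
We have $\mathbb E\log^+\tau\le\mathbb E\tau=1$. Also,
$$\mathbb E\log^+\frac{p(Y)}{p^*(Y)}=\mathrm{KL}(p\|p^*)+\mathbb E\log^+\frac{p^*(Y)}{p(Y)}\le\frac{\|P_l-F_l^*\|^2}{\sigma_s^2}+1.$$

Let $\Gamma$ be the change in $\log w(F^*)$ caused by this call. We always have $\Gamma\ge-1$. If there is no collision, then $\Gamma+1\ge\log^+(p^*(Y)/q(Y))$. By Lemma 2, the last term of (4) therefore has expectation at most $2(\mathbb E\Gamma+1)$. Thus
$$\mathbb Ej^*\le5+\|P_l-F_l^*\|^2/\sigma_s^2+2\,\mathbb E\Gamma.\tag{5}$$

Sum (5) over all calls in stages $0,\dots,s^*$. The changes $\Gamma$ telescope to at most $\log|\mathcal F|$. By (3), the middle terms sum to at most $4\,\mathrm{OPT}/\sigma_{s^*}^2\le8m$. Hence $\mathbb E\sum j^*\le B/25$. Since $\hat\jmath\le j^*$, Markov's inequality gives $\hat s\ge s^*$ except with probability $0.04$.

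*Step 3 recovers $Y^{(\hat s)}$.* A collision could make an expensive stage look cheap, so we bound this effect. Number the calls of step 2 in order, and put
$$a_v=\min\Big\{j_v^*,\ \max\Big\{0,\,2B+1-\sum_{u<v}j_u^*\Big\}\Big\}.$$
Then $\sum_va_v\le2B+1\le3B$, and $a_v$ is determined by the past and by $(Y_v,\tau_v)$. Let $C$ be the sum of $a_v$ over the calls with a collision. Lemma 2 gives $\mathbb EC\le3B/256$, so $C\le B$ except with probability $0.012$.

Suppose $C\le B$. If the completed calls had $\sum j_v^*>2B$, their values $a_v$ would sum to $2B+1$. Those without a collision would then have used at least $B+1$ levels, which the budget forbids. So the completed calls have $\sum j_v^*\le2B$, and step 3 stays within its limit.

By a union bound over all $T(S+1)$ calls, none has a collision with parameter $g'$, except with probability $0.01$. In that case the server obtains $Y^{(\hat s)}$.

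*The output is accurate.* By Markov's inequality, $\|Y^{(S)}-P\|<1/2$ except with probability $0.01$. So if $\hat s=S$, rounding recovers $P$ and the output is optimal. This covers $s^*=S$, and in particular $\mathrm{OPT}=0$.

If $s^*<S$, apply Lemma 1 to each $Y^{(s)}$ with $s^*\le s<S$, using $2^{s-s^*}h$ in place of $h$. The failure probabilities sum to at most $\sum_{i\ge0}3e^{-7\cdot2^i}<0.003$. In each of these stages, an optimal solution for $Y^{(s)}$ costs at most
$$(1+\epsilon/3)\mathrm{OPT}+50\sigma_{s^*}^2(h/\epsilon+Kd)\le(1+\epsilon)\mathrm{OPT}$$
on $P$. Altogether the protocol fails with probability at most $0.075$.

*Removing shared randomness.* We use the argument of Newman (1991). There are $2^{O(ndL)}$ inputs. By Hoeffding's inequality, there is a fixed list of $O(ndL)$ outcomes of the shared randomness such that, on each input, at most a tenth of them fail. The server draws one outcome and tells each party its index. This costs $O(TL)=O(dL)$ bits. □

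## 3. Two Rounds and Polynomial Time

Ding et al. regard $k$ and $T$ as constants. In that regime the server can learn a good predictor, and a suitable noise level, from a small sample of rows.

In this section we use shared randomness and exact real arithmetic. As in their paper, a real number counts as one word. The only real numbers transmitted are singular vectors, projected coordinates, local centers and scale parameters. We write $f$ for quantities that depend only on $k,T,\epsilon$. These are very large, and we do not optimize them.

We use the $k$-means approximation scheme of Kumar et al. (2010), which runs in linear time for fixed $k$ and fixed accuracy. We repeat it so that all of its calls succeed with probability $0.99$. We also need the parity bits of a high-rate concatenated code (Forney, 1966).

**Fact 1.** *For each $\gamma>0$ there is $\beta>0$ such that the following holds for all large $N$. From any $x\in\{0,1\}^N$ one can compute at most $\gamma N$ check bits, and $x$ can be recovered from these bits together with any string within Hamming distance $\beta N$ of $x$. Both operations take polynomial time.*

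Put $r=k+\lceil k/\epsilon\rceil$. The constants $R,a,\beta,b,N_0,n_0$ below depend only on $k,T,\epsilon$, and the proof chooses them in this order. If $n<n_0$, the parties simply send the matrices $V_l,Z_l$ of step 1, and the server runs the approximation scheme.

**Algorithm 3: TWO-ROUND-K-MEANS**

1. **Projection.** Party $l$ computes $Z_l=P_lV_l$, where $V_l$ contains its top $\min(r,d_l)$ right singular vectors. Let $Z=(Z_1,\dots,Z_T)$, which has $D\le Tr$ columns, and let $V=\mathrm{diag}(V_1,\dots,V_T)$.

2. **Rounding.** The party finds a 2-approximate $k$-clustering of $Z_l$ and writes its cost as $n\rho_l^2$. It rounds each coordinate of each residual (row minus center) toward zero, to a multiple of $\epsilon\rho_l/\sqrt r$. This turns $Z_l$ into $\tilde Z_l$. If $\rho_l=0$, then $\tilde Z_l=Z_l$.

   A row is *heavy* if its residual has norm above $R\rho_l$. Let $X_l$ be $\tilde Z_l$ with each heavy row replaced by its center. All rows of $X_l$ belong to a list $\Sigma_l$ determined by the centers and $\rho_l$. Pad this list with repeats to length $a$, a power of two that is at least $k(1+2R\sqrt r/\epsilon)^r$.

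3. **First round.** The party sends $V_l$, its centers, $\rho_l$, and the sparse matrix $\tilde Z_l-X_l$. It also sends the rows of $X_l$ at $N_0$ shared, independent, uniformly random indices.

4. **Reply.** Let $\hat\mu$ be the empirical distribution of the sampled rows of $X=(X_1,\dots,X_T)$. The server finds a 2-approximate clustering of $\hat\mu$, with mean cost $v$, and sets $\sigma^2=\epsilon^2v/\log k$. It sends $\sigma$ and an integer $\lambda_l$ to party $l$.

5. **Second round.** The parties transmit $X+\sigma G$. The code, and the choice of $\lambda_l$, are given in the proof.

6. **Output.** The server forms $Y=\tilde Z+\sigma G$ and finds a $(1+\epsilon/D)$-approximate partition $A$ for $Y$. It outputs $A$ with the centers given by $\Pi_AYV^\top$.

**Theorem 2.** *TWO-ROUND-K-MEANS, run with $\epsilon$ divided by an absolute constant, returns a $(1+\epsilon)$-approximation with probability at least $0.9$ in time $f\cdot\mathrm{poly}(n,d)$. It communicates $O(n\log k/\epsilon^2)$ bits and $O(kd/\epsilon)+f$ words. The constants in both $O(\cdot)$ terms are absolute.*

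*Proof.* *The first round.* Suppose a heavy row has a residual of norm $x\rho_l$. Its rounded residual takes $O(r\log(2xr/\epsilon))$ bits. Since $x>R$ and $\sum x^2\le n$, all heavy rows together, including their positions, take
$$O\big(nr\log(2Rr/\epsilon)/R^2+\log n\big)$$
bits. This is at most $n/T$ when $R$ and $n_0$ are large. Everything else in the first round takes $dr+f$ words.

*Accuracy.* Assume for now that step 5 succeeds. Put $E=P-ZV^\top$, and let $\Pi$ be the projection of an optimal partition for $P$. If $s_1\ge s_2\ge\cdots$ are the singular values of $P_l$, then
$$\|\Pi E_l\|^2\le ks_{r+1}^2\le\epsilon\sum_{j>k}s_j^2\le\epsilon\|(I-\Pi)P_l\|^2.$$
Since $\mathrm{OPT}=\|(I-\Pi)Z\|^2+\|E\|^2-\|\Pi E\|^2$, it follows that
$$\|E\|^2+\mathrm{opt}(Z)\le(1+\epsilon)\mathrm{OPT}.\tag{6}$$

Next, $\sum_ln\rho_l^2\le2\sum_l\mathrm{opt}(Z_l)\le2\,\mathrm{opt}(Z)$. Therefore
$$\|\tilde Z-Z\|^2\le2\epsilon^2\mathrm{opt}(Z),\qquad\|X-Z\|^2\le2\,\mathrm{opt}(Z).\tag{7}$$
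The second inequality gives $\mathrm{opt}(X)\le6\,\mathrm{opt}(Z)$. The optimal mean cost of the sample has expectation at most $\mathrm{opt}(X)/n$. By Markov's inequality, except with probability $0.02$,
$$\sigma^2\le\frac{1200\,\epsilon^2\mathrm{opt}(Z)}{n\log k},\qquad\|G\|^2\le100nD.$$
The additive error of the approximation scheme in step 6 is then
$$\xi\le(\epsilon/D)\big(2\,\mathrm{opt}(\tilde Z)+2\sigma^2\|G\|^2\big)=O(\epsilon)\,\mathrm{opt}(Z).$$

Take $n_0\ge kTr$ and apply Lemma 1 to $\tilde Z$ with $h=n\ln k+7$. Together with (7), it gives $\|Z-\Pi_AY\|^2\le(1+O(\epsilon))\,\mathrm{opt}(Z)$, except with probability $0.003$. The output costs $\|E\|^2+\|Z-\Pi_AY\|^2$, which is at most $(1+O(\epsilon))\mathrm{OPT}$ by (6).

*Choosing the rates.* Let $x=(x^1,\dots,x^T)\sim\hat\mu$, and obtain $y$ by adding Gaussian noise of variance $\sigma^2$ to each coordinate. Write $p_x$ for the density of the noisy version of any vector $x$. Write $q_l(\cdot\mid y^{<l})$ for the conditional density of $y^l$ given $y^1,\dots,y^{l-1}$. If $\sigma=0$, use probability mass functions throughout, and choose undefined conditional distributions arbitrarily. Put
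$$\iota_l=\log\frac{p_{x^l}(y^l)}{q_l(y^l\mid y^{<l})},\qquad I_l=\mathbb E\,\iota_l\ge0.$$

By the chain rule, $\sum_lI_l$ is the mutual information $I(x;y)$. This is at most $\mathbb E\,\mathrm{KL}(p_x\|Q)$ for every fixed distribution $Q$. Take $Q$ to be the uniform mixture of $p_c$ over the centers $c$ found in step 4. Then
$$\sum_lI_l\le\log k+v/\sigma^2\le2\log k/\epsilon^2.\tag{8}$$
If $\sigma=0$, then $\hat\mu$ has at most $k$ atoms, so the final bound still holds.

Since $\mathbb E\,2^{-\iota_l}\le1$, we have $\Pr[\iota_l\le-u]\le2^{-u}$. Since $q_l(y^l\mid y^{<l})\ge\Pr[x^l\mid y^{<l}]\,p_{x^l}(y^l)$, we have $\Pr[\iota_l\ge u]\le a2^{-u}$. Hence $\mathrm{Var}(\iota_l)=O(\log^2a)$. With $f$ simulated samples, the server can therefore estimate all $I_l$ to within $1/T$, with probability $0.99$. It uses the estimates to choose integers with
$$b(I_l+1/T)\le\lambda_l\le b(I_l+3/T)+1.\tag{9}$$

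*Encoding.* A shared random permutation divides the rows into blocks of size $b$. The fewer than $b$ leftover rows are sent directly, and the server adds their noise itself.

Let $M=a^b$, and let $\nu_l$ be the uniform mixture of $p_x$ over $x\in\Sigma_l^b$. For each block, party $l$ and the server share an independent sequence of independent pairs $(y_i,t_i)$, each with a random mark. Here $y_i\sim\nu_l$, and $t_i$ is uniform on $[0,M\nu_l(y_i)]$.

If the party's block is $x$, it selects the first index $J$ with $t_J\le p_x(y_J)$. Because $p_x\le M\nu_l$, this is rejection sampling: $y_J\sim p_x$, and $J$ is geometric with mean $M$. The selected samples thus form exactly $X+\sigma G$, where $G$ is independent of the choices made in steps 1–4. The party sends three things:

- For each block, the *window* $\lceil J/M\rceil$ in unary. Its expectation is at most 2.
- For each block, the first $\lambda_l+\lceil b/T\rceil$ bits of the mark of $J$.
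- The check bits of Fact 1, with $\gamma=1/(T\log a)$, for the string of all residues $J\bmod M$. This string has at most $n\log a$ bits, so there are at most $n/T$ check bits. This choice of $\gamma$ fixes $\beta$.

A party gives up if its windows need more than $n/T$ bits. For $b\ge200T^2$, Markov's inequality shows that any party does so with total probability at most $0.01$. By (8) and (9), the round costs $O(n\log k/\epsilon^2)$ bits. The server gives up if faulty estimates would violate this bound.

*Decoding.* The server treats the parties in order. Suppose it knows the selected samples of parties $1,\dots,l-1$. For a given block, let $q$ be the product of $q_l(\cdot\mid y^{<l})$ over the rows of the block. The server guesses that $J$ is the first index in the announced window that satisfies $t_i\le2^{\lambda_l}q(y_i)$ and has a matching mark. If there is none, it guesses arbitrarily. We bound the error of this guess when $q$ is computed from the true earlier samples. The guess can be wrong in two ways.

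First, another index may qualify. Each index satisfies $t_i\le2^{\lambda_l}q(y_i)$ with probability at most $2^{\lambda_l}/M$. Whether a window is reached depends only on the earlier windows, and at most 2 windows are reached in expectation. So another index qualifies with probability at most $2^{1-b/T}$.

Second, $J$ may fail to qualify, which requires $p_x(y_J)>2^{\lambda_l}q(y_J)$. If the rows of the block were independent draws from $\hat\mu$, then Chebyshev's inequality and (9) would bound this probability by $O(T^2\log^2a/b)$. Let $\mu$ be the empirical distribution of all rows of $X$. The true law of the block is within total variation distance $b\,d_{\mathrm{TV}}(\mu,\hat\mu)+b^2/n$ of $\hat\mu^b$. Since $\mu$ has at most $a^T$ atoms, $d_{\mathrm{TV}}(\mu,\hat\mu)\le100\sqrt{a^T/N_0}$ with probability $0.99$.

Choose $b$, then $N_0$, then $n_0$ so large that each guess is wrong with probability at most $\beta/(100T)$. By Markov's inequality, with probability $0.99$ no party has more than a $\beta$ fraction of wrong guesses. Fact 1 then corrects all the indices of party $l$. By induction on $l$, the server recovers $X+\sigma G$.

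The failure probabilities in this proof sum to less than $0.1$. Encoding and guessing take $fn$ operations, and all other steps take $f\cdot\mathrm{poly}(n,d)$. □

## 4. Other Results

The proof of Theorem 1 established the bound (2) for an arbitrary family $\mathcal A$. It therefore also covers the two variants for which Ding et al. obtained ratio $9+\epsilon$.

**Theorem 3.** *With probability at least $0.9$, the server can compute a $(1+\epsilon)$-approximation for:*

1. *$k$-means with $z$ outliers, using $O(n\log k/\epsilon^2+(k+z)d(L+1/\epsilon))$ bits;*
2. *$k$-means under any feasible, publicly known constraint on the partition, such as size bounds or color conflicts, within the bound of Theorem 1.*

*Proof.* For outliers, let $\mathcal A$ consist of the partitions into $z$ singletons and at most $k$ further parts. Then $K=k+z$ and $|\mathcal A|\le(k+1)^n$. The optimum over $\mathcal A$ equals the optimum with outliers, and discarding the $z$ singletons of the output does not increase its cost. For constraints, let $\mathcal A$ be the family of feasible partitions. □

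## 5. Lower Bounds

In this section $\Delta\ge k$ and $n\ge2k$. Randomized protocols may use shared randomness and must succeed with probability $2/3$ on every input.

### 5.1. The Dependence on $n$, $k$ and $T$

**Theorem 4.** *Achieving any finite approximation ratio requires:*

1. *$\Omega(n\log k+kd\log\Delta)$ bits for randomized protocols;*
2. *$\Omega(Tn\log k)$ bits for randomized one-round protocols;*
3. *$\Omega(Tn\log k)$ bits for deterministic protocols with any number of rounds, if $k\ge4$.*

*Proof.* If $P$ has at most $k$ distinct rows, then $\mathrm{OPT}=0$ and a correct output determines $P$. There are at least $\max\{k^n,(2\Delta+1)^{kd}\}$ such inputs. For fixed coins, a protocol with $B$ bits has at most $2^{B+1}$ outputs. This proves part 1.

For the other parts, each party uses one column and fills the rest with zeros. Let $P^x$ be the input in which every party holds the column $x$.

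For part 2, draw $x$ uniformly from $[k]^n$. Party $l$ cannot distinguish $P^x$ from the input in which it holds $x$ and all other parties hold zero. On the latter input, the server recovers $x$ from that party's message with probability $2/3$. By the same counting as above, the message has expected length $\Omega(n\log k)$. Summing over $l$ on the input $P^x$ gives the bound.

For part 3, draw $x$ uniformly from $[\lfloor\sqrt k\rfloor]^n$. Suppose that $P^x$ and $P^{x'}$, with $x\ne x'$, produce the same conversation between the server and party $l$. Replacing that party's column in $P^x$ by $x'$ then leaves the server's view unchanged. The new input has at most $k$ distinct rows, so it requires a different output, which is a contradiction. These conversations are therefore all distinct, and their average length is $\Omega(n\log k)$. Sum over $l$. □

Thus, for constant $\epsilon$ and $\log\Delta=\Theta(L)$, the randomized communication complexity is $\Theta(n\log k+kdL)$ for every $T$. The leading term of Ding et al. is optimal among one-round protocols, and two rounds already remove its factor $T$.

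### 5.2. The Dependence on $\epsilon$

We embed many majority problems in one clustering instance. Woodruff and Zhang (2012) used multiparty majority in a similar way for other distributed problems.

**Theorem 5.** *If $n\ge k^3$ and every party has at least $k$ columns, then a randomized $(1+\epsilon)$-approximation requires $\Omega(n\min\{\epsilon^{-2},T,k^2\})$ bits.*

*Proof.* Let $t=\lfloor\min\{T,c/\epsilon^2,ck^2\}\rfloor$, where $c$ is a small absolute constant. By Theorem 4, we may assume that $t$, and hence $k$, exceeds a large constant. We use $t$ parties with $k$ columns each, and set all other entries to zero.

*The instance.* Let $w\ge1$ be the largest integer for which $m=w\binom k2$ satisfies $65m\le n$. Put $N=w(k-1)=2m/k$. Then $m\ge n/130$ and $N\ge k^2/65$.

For each pair $u<v$ in $[k]$, create $w$ *query* points. For each query $q$, party $l$ draws an independent uniform sign $X_{q,l}$. It holds $2e_u$ if the sign is positive and $2e_v$ otherwise. The remaining points are copies of the *anchors* $a_j=(e_j,\dots,e_j)$, with at least $32N$ copies of each.

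Put $S_q=\sum_lX_{q,l}$. The squared distance from $q$ is $3t-2S_q$ to $a_u$, $3t+2S_q$ to $a_v$, and $5t$ to every other anchor. With $U=\sum_q|S_q|$, we get
$$\mathrm{OPT}\le3tm-2U.\tag{10}$$

*Every good solution reveals the majorities.* Fix a solution. If some center lies within $\sqrt t/2$ of $a_j$, call the nearest one $z_j$. Distinct anchors get distinct centers, because anchors are $\sqrt{2t}$ apart. Call all remaining centers *free*.

For a query $q$ of the pair $u<v$, set $s_q=1$ if it is assigned to $z_u$, set $s_q=-1$ if it is assigned to $z_v$, and set $s_q=0$ otherwise. Let $M_j$ be the matrix whose rows are $q-a_j$, for the $N$ queries whose pair contains $j$. Put $\Lambda=\sum_j\|M_j\|_{\mathrm{op}}^2$. We claim that
$$\text{cost}\ge3tm-2\sum_qs_qS_q-\Lambda.\tag{11}$$
We use the inequality $\|x-y\|^2\ge\|x\|^2-\langle x,\hat y\rangle^2$, where $\hat y$ is a unit vector parallel to $y$. There are three kinds of queries.

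- The queries assigned to $z_j$ whose pair contains $j$ cost at least $\sum(3t-2s_qS_q)-\|M_j\|_{\mathrm{op}}^2$ in total.
- Any other query assigned to $z_j$ costs at least $(\sqrt5-1/2)^2t\ge3t$.
- The queries assigned to one free center cost at least $4t$ each, less $8Nt$ in total. This is because the Gram matrix of all queries is nonnegative and has row sums at most $2N\cdot4t$.

There are at least as many anchors without a center $z_j$ as there are free centers. The copies of each such anchor cost at least $32N\cdot t/4=8Nt$. This cancels the loss in the third case and proves (11).

To bound $\Lambda$, split the columns of $M_j$ into two groups. The $j$-th columns of the parties form an $N\times t$ matrix $H$ of independent signs, and
$$\mathbb E\|H\|_{\mathrm{op}}^2\le N+\mathbb E\|H^\top H-NI\|\le N+t\sqrt N.$$
The other columns form a block-diagonal matrix with $w\times t$ blocks and entries in $\{0,2\}$. Its squared operator norm is at most $4wt$. For small $c$ and large $t$, it follows that
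$$\mathbb E\Lambda\le2m\Big(1+\frac t{\sqrt N}+\frac{4t}{k-1}\Big)\le\frac{m\sqrt t}{50}.$$

When the protocol succeeds, (10) and (11) give $\sum_qs_qS_q\ge U-\Lambda/2-3\epsilon tm/2$. When it fails, the sum is still at least $-U$. Hölder's inequality and $\mathbb ES_q^4\le3t^2$ give $\mathbb E|S_q|\ge\sqrt{t/3}$. Therefore
$$\mathbb E\sum_qs_qS_q\ge\tfrac13\mathbb EU-\tfrac12\mathbb E\Lambda-\tfrac32\epsilon tm\ge m\sqrt t/10.\tag{12}$$

*Revealing the majorities is expensive.* Fix the coins so that (12) still holds. Let $\pi$ be the transcript, of at most $B$ bits, and put $\mu_{q,l}=\mathbb E[X_{q,l}\mid\pi]$. The parties' inputs remain independent given $\pi$. So for $l\ne l'$ we have $\mathbb E\mu_{q,l}\mu_{q,l'}=\mathbb EX_{q,l}X_{q,l'}=0$. By Pinsker's inequality and the independence of the signs,
$$\sum_q\mathbb E\Big(\sum_l\mu_{q,l}\Big)^2=\sum_{q,l}\mathbb E\mu_{q,l}^2\le2\sum_{q,l}I(X_{q,l};\pi)\le2(B+1).$$
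Each $s_q$ is a function of $\pi$. By the Cauchy–Schwarz inequality, the left side of (12) is thus at most $\sqrt{2m(B+1)}$. Hence $B+1\ge mt/200=\Omega(nt)$. □

## 6. Future Work

When $k$ and $T$ are large relative to $1/\epsilon$, our lower bounds give $\Omega(n(\log k+\epsilon^{-2}))$, while the leading term of our upper bound is $O(n\log k/\epsilon^2)$. Each factor is necessary on its own, but we do not know whether their product is. It is also open whether the bound of Theorem 1 can be attained in two rounds, and whether the overhead $f$ in Theorem 2 can be made small enough for practical use.
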